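# Streaming Forgetting Requires Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning method must make a trained model look as if it had been retrained on the data that remain. When deletion requests arrive in a stream and the training set is gone, the method has to work from a stored summary. We determine how large this summary must be for every bounded loss, convex or not, when requests may depend on previously released models. The answer is the *moment dimension* $k$, the least number of fixed feature averages from which a near-optimal model can be chosen. For datasets of size $n$ above a polynomial threshold, exact streaming unlearning needs $\Theta(k\log n)$ bits, up to an arbitrarily small change in accuracy. The lower bound covers all randomized learners, and holds even if the forgotten data may be kept for free. For binary classification, the moment dimension is the approximate rank of the model class, up to a constant factor in accuracy. Batch unlearning, in contrast, always admits polylogarithmic memory. Streaming forgetting is therefore exponentially harder than batch forgetting, already for networks with one hidden layer.

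## 1 Introduction

Machine unlearning lets individuals withdraw their records from a trained model. After the *forgetting data* are removed, the model should behave like one trained on the *remaining data* alone. Much of the theory considers a single batch of deletions and asks what must be stored in order to serve it [4, 6, 7].

A deployed system faces a stream of requests. It releases a model after each one, and users may decide what to delete after seeing those models [5]. Shen et al. [1] identify three difficulties in this setting: errors accumulate, repeated repairs are expensive, and the training data may be inaccessible. Their method, SAFE, replaces the training set by a gradient and by class-wise means and covariances. It also keeps the forgotten records, and they leave a fully recursive method to future work.

Moments are a natural summary, because a record can be subtracted from a sum without error [2]. They suffice for least squares, but there is no apparent reason why they should suffice for the general models that SAFE targets. This raises the question of whether some other kind of summary can do better. Existing memory bounds do not answer it. The bounds of [6, 7] concern one request and an exact task, such as returning an empirical risk minimizer. They do not constrain a learner that may randomize and return any near-optimal model.

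In this paper, we show that for exact streaming unlearning no other summary does better. From an arbitrary scheme with $S$ bits of memory we extract $O(S/\log n)$ fixed features whose averages determine an almost equally good model. The scheme may be nonlinear, use secret randomness and run for unlimited time.

Our contributions are as follows.

- We characterize the memory of exact streaming unlearning for every bounded loss, with upper and lower bounds that match up to a constant factor and an arbitrarily small change in accuracy. A fully recursive method is optimal, so keeping the forgotten data does not help.
- We characterize unlearning with certificate error $\delta$ up to polynomial factors. The memory is governed by the minimum of the moment dimension, $n$ and $1/\delta$.
- We identify the moment dimension of a classification problem with its approximate rank. This separates streaming from batch unlearning for halfspaces, parities and small neural networks.

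## 2 Background and Problem Setup

We first fix the learning problem and recall the batch guarantees. We then describe the streaming model. Logarithms are to base two unless written $\ln$.

### 2.1 Background

Let $\mathcal Z$ be a finite set of at least two records, $\mathcal W$ a finite set of models, and $\ell:\mathcal W\times\mathcal Z\to[0,1]$ any loss. Fix a nonempty benchmark class $\mathcal H\subseteq\mathcal W$. Our main bounds do not depend on the sizes of these sets. For distributions $P$ on $\mathcal Z$ and $q$ on $\mathcal W$, define the risk and the excess risk by

$$
\mathcal L(P,w)=\mathbb E_{z\sim P}\,\ell(w,z),\qquad
\mathcal E(P,q)=\mathbb E_{w\sim q}\,\mathcal L(P,w)-\min_{h\in\mathcal H}\mathcal L(P,h).
$$

The excess risk is convex in $P$. Writing $\mathrm{TV}$ for total variation distance, it satisfies

$$
|\mathcal E(P,q)-\mathcal E(P',q')|\le \|P-P'\|_1+\mathrm{TV}(q,q'). \tag{1}
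$$

A dataset $D$ is a nonempty multiset of at most $n$ records, where $n\ge2$. Inside $\mathcal L$ and $\mathcal E$ it stands for its empirical distribution. A learner $\mathsf A$ maps $D$ to a distribution $\mathsf A(D)$ on $\mathcal W$. It is *$\alpha$-accurate* if $\mathcal E(D,\mathsf A(D))\le\alpha$ for every $D$.

**Exact Unlearning.** A batch scheme stores a summary of $D$. Given this summary and forgetting data $F\subsetneq D$, it outputs a model. The scheme is exact if the output has law $\mathsf A(D\setminus F)$.

**Approximate Unlearning.** An $(\epsilon,\delta)$ guarantee [3, 4] requires each event to have probability at most $e^\epsilon p+\delta$ under either of these two laws, where $p$ is its probability under the other. It implies total variation distance at most $\epsilon+\delta$.

### 2.2 Streaming Unlearning Setup

A streaming scheme reads $D_0=D$ once, releases a model $w_0$ and stores a state $\sigma_0\in\{0,1\}^S$. In round $t$, a requester chooses a record $z_t\in D_{t-1}$, possibly as a function of $w_0,\dots,w_{t-1}$. One copy of this record is removed, giving $D_t$. From $\sigma_{t-1}$ and $z_t$, the scheme computes a model $w_t$ and a state $\sigma_t\in\{0,1\}^S$.

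The scheme may be randomized. Everything it retains about $D$, including any stored model, counts toward its memory $S$. We use the total variation form of the adaptive guarantee of Gupta et al. [5].

**Definition 1.** A scheme is *$\delta$-certified* for $\mathsf A$ if, for every $D$, every requester and every $t<|D|$,

$$
\mathbb E\Big[\mathrm{TV}\big(\mathrm{Law}(w_t\mid z_1,\dots,z_t),\ \mathsf A(D_t)\big)\Big]\le\delta .
$$

It is *exact* if $\delta=0$.

The guarantee in [5] has three parameters. When the models are published, it implies Definition 1 with $\delta$ equal to their sum.

We measure performance on the remaining data by the regret $\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\mathcal E(D_t,w_t)$, which corresponds to the retention part of the objective in [1]. A $\delta$-certified scheme for an $\alpha$-accurate learner has $\mathrm{Reg}_T\le(\alpha+\delta)T$.

**Relationship to Batch Unlearning.** If the requests are fixed in advance, the conditioning in Definition 1 has no effect, and we recover the batch guarantee in each round. The conditioning matters when users react to released models. It ensures that the model still looks retrained given the deletions that actually took place.

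## 3 Moment-Based Streaming Unlearning Methodology

We define the moment dimension in Sec. 3.1 and turn it into an algorithm in Sec. 3.2. Sec. 3.3 shows that this algorithm is optimal.

### 3.1 Moment Dimension

**Definition 2.** For $\alpha\ge0$, the *moment dimension* $\mathrm{mdim}_\alpha$ is the least $k$ for which there are a feature map $\phi:\mathcal Z\to\mathbb R^k$ and a map $g$ from $\mathbb R^k$ to distributions on $\mathcal W$ such that

$$
\mathcal E\big(P,\ g(\mathbb E_P\phi)\big)\le\alpha\qquad\text{for every distribution }P\text{ on }\mathcal Z .
$$

This quantity depends only on the learning problem. It is nonincreasing in $\alpha$, and indicator features show that it is at most $|\mathcal Z|$. For least squares in $d$ dimensions, the averages of $\mathbf x\mathbf x^\top$ and $y\mathbf x$ give $\mathrm{mdim}_0\le d(d+3)/2$. Learning from fixed moments is the subject of compressive statistical learning [9].

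### 3.2 Incremental Moment Updates

Let $(\phi,g)$ attain $k=\mathrm{mdim}_\alpha\ge1$. After an affine change of coordinates, described in Appendix A.3.1, we have $\phi(\mathcal Z)\subseteq[-1,1]^k$, and there is a point $c$ with

$$
c+\big[-\tfrac1{2k},\tfrac1{2k}\big]^k\subseteq\mathrm{conv}\,\phi(\mathcal Z). \tag{2}
$$

Algorithm 1 is the summation method of Cao and Yang [2], with two adjustments. It rounds the features to integers. It also moves their average slightly toward $c$, which absorbs the rounding error even when $g$ is discontinuous.

> **Algorithm 1: Streaming forgetting from moments**
>
> **Require:** $D$, $\phi$, $g$, $c$, and a precision $\theta\in(0,1)$.
>
> 1. Set $\Gamma=\lceil k/\theta\rceil$. Let $\psi(z)$ be $\Gamma\phi(z)$ rounded to the nearest integer vector.
> 2. Store $n_0=|D|$ and $s_0=\sum_{z\in D}\psi(z)$, and discard $D$.
> 3. On request $z_t$, set $n_t=n_{t-1}-1$ and $s_t=s_{t-1}-\psi(z_t)$.
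> 4. For each $t\ge0$, release a fresh sample $w_t\sim g(m_t)$, where $m_t=\dfrac{s_t/(\Gamma n_t)+\theta c}{1+\theta}$.

### 3.3 Theoretical Results

All proofs are in Appendix A.3. We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Let $k=\mathrm{mdim}_\alpha\ge1$. Algorithm 1 is an exact streaming scheme for an $(\alpha+2\theta)$-accurate learner, and it uses $O(k\log(nk/\theta))$ bits. Its state is a function of the remaining data alone.*

If $\mathrm{mdim}_\alpha=0$, no memory is needed. Our main result is the converse of Theorem 1.

**Theorem 2.** *Let $K\ge200$ be an integer, let $n\ge K^{50}$ and $\delta\le K^{-19}$, and put*

$$
k=\min\{\mathrm{mdim}_{\alpha+3/K},\,K\}.
$$

*(i) Every $\delta$-certified streaming scheme for an $\alpha$-accurate learner has $S\ge k\log K-1$.*

*(ii) Suppose $\mathcal W=\mathcal H$. If a $\delta$-certified scheme for any learner has $S<k\log K-1$, then $\mathrm{Reg}_T\ge(\alpha-\delta)T/2$ on some dataset and some fixed sequence of $T=2K^{36}$ requests.*

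*(iii) If an $\alpha$-accurate learner is deterministic, then even a batch scheme with an $(\epsilon,1/3)$ guarantee, for any finite $\epsilon$, needs at least $(k-1)/226$ bits.*

*Parts (i) and (ii) hold even if only $\sigma_0$ is limited to $S$ bits, and the scheme may keep all forgotten records and an unlimited secret random seed.*

The proof first uses adaptive requests to estimate, from the stored state, probabilities under the retrained model's law. Since there are few states, some changes to the dataset must leave these probabilities almost unchanged. We show that such changes can be chosen to work for all relevant datasets at once. They express every record as a linear combination of a few fixed records, and the coefficients are the desired features.

The next theorem shows that both adaptivity and a small $\delta$ are needed in part (i). Put $\Lambda=\log(n|\mathcal Z||\mathcal H|)/\alpha$.

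**Theorem 3.** *For every problem and all $\alpha,\delta\in(0,1]$:*

*(i) Some $\alpha$-accurate learner has an exact batch scheme with $\Lambda^{O(1)}$ bits. This scheme is also exact on every stream fixed in advance.*

*(ii) Some $\alpha$-accurate learner has a $\delta$-certified streaming scheme with $(\Lambda/\delta)^{O(1)}$ bits.*

Let $S^*(n,\alpha,\delta)$ be the least memory of a $\delta$-certified streaming scheme, over all $\alpha$-accurate learners.

**Corollary 4.** *Let $0<\theta\le\alpha\le1$. All implicit constants below are absolute.*

*(i) If $n\ge(200+\mathrm{mdim}_{\alpha-\theta}+3/\theta)^{50}$, then*

$$
\Omega(\mathrm{mdim}_{\alpha+\theta}\cdot\log n)\ \le\ S^*(n,\alpha,0)\ \le\ O(\mathrm{mdim}_{\alpha-\theta}\cdot\log n).
$$

*(ii) For every $n$ and every $\delta\in[0,1]$,*

$$
\min\{\mathrm{mdim}_{2\alpha},n,1/\delta\}^{1/50}-\frac{204}{\alpha}
\ \le\ S^*(n,\alpha,\delta)\ \le\
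\big(\Lambda\cdot\min\{\mathrm{mdim}_{\alpha/2},n,1/\delta\}\big)^{O(1)} .
$$

Up to polynomial factors, one of three methods is therefore always optimal: store moments, store the dataset, or sample records and accept an inverse polynomial certificate error.

Ghazi et al. [6] list exact minimization, exact unlearning and a single request as restrictions of their model that should be relaxed. Corollary 4 relaxes all three. Cherapanamjeri et al. [7] ask which complexity measure controls the memory of unlearning. Corollary 4 answers this for approximate risk minimization under adaptive requests.

## 4 Applications

### 4.1 Binary Classification

Let $\mathcal Z=\mathcal X\times\{\pm1\}$ and $\mathcal H\subseteq\mathcal W\subseteq\{\pm1\}^{\mathcal X}$, with the zero-one loss. The *approximate rank* $\mathrm{rank}_\gamma(\mathcal H)$ is the least dimension of a subspace of $\mathbb R^{\mathcal X}$ that comes within $\gamma$ of every $h\in\mathcal H$ in the supremum norm.

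**Theorem 5.** *For every $\alpha\ge0$,*

$$
\mathrm{rank}_{4\alpha}(\mathcal H)-1\le\mathrm{mdim}_\alpha\le\mathrm{rank}_\alpha(\mathcal H).
$$

*If $\mathcal H$ is closed under negation, then also $\mathrm{mdim}_\alpha\ge\mathrm{rank}_{2\alpha}(\mathcal H)$.*

Thus a class supports exact streaming unlearning with small memory precisely when all its members are approximately linear in one small, fixed set of features. Since $\mathcal W$ is arbitrary, releasing models from a larger class does not help.

### 4.2 Batch versus Streaming Forgetting

**Corollary 6.** *Let $\mathcal X=\{0,1\}^d$ with $d\ge8$, and let $n=2^{50d}$ and $\alpha=1/10$. The least memory for exact unlearning of an $\alpha$-accurate learner satisfies the following bounds.*

| Benchmark class | Batch | Streaming |
|---|---|---|
| Halfspaces | $d^{O(1)}$ | $2^{\Omega(\sqrt d)}$ |
| Parities and their negations | $d^{O(1)}$ | $\Theta(d\,2^d)$ |
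| Signs of ReLU networks with one hidden layer of width $d$ and integer parameters in $[-4d,4d]$ | $d^{O(1)}$ | $\Theta(d\,2^d)$ |

In the last two rows, a streaming scheme saves at most a constant factor over storing the full histogram of the training set.

## 5 Conclusion

We have shown that the memory of exact streaming unlearning is determined by the number of moments needed for learning. The recursive moment updates used in practice are optimal when few moments suffice. When they do not, no small summary gives both accuracy and exactness.

The result has limits. The exponents 50 and 19 are not optimized. The hard instances contain repeated records, and their requests remove most of the dataset, so small deletion budgets are not covered. Finally, we bound memory only, and the decoder $g$ need not be efficient.

## A Appendix

### A.1 Related Work

#### A.1.1 Machine Unlearning

Cao and Yang [2] observed that learners based on non-adaptive statistical queries can unlearn by subtraction. Theorem 2 is a converse at the level of learning problems. Sequential methods based on gradient steps, Newton steps and Gaussian noise are analyzed in [23, 24, 25]. Gupta et al. [5] showed that adaptive requests can invalidate guarantees proved for fixed requests. Our requester exploits the same feedback.

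The closest lower bounds are those of [6, 7], for exact minimization and realizability testing with one request. Radić et al. [8] study what a model must memorize when only the model and the forgetting data are available. To our knowledge, no earlier result characterizes unlearning memory over all approximately optimal learners under adaptive requests.

#### A.1.2 Streaming Algorithms and Statistical Queries

On sufficiently long streams, algorithms that support insertions and deletions can be replaced by linear sketches [16, 17, 18]. For randomized algorithms, the resulting sketch is random. That conclusion gives no obstruction here, since Theorem 3(i) provides a small random sketch for every problem. Theorem 2 produces one fixed feature map, and the dataset size it needs does not grow with $|\mathcal Z|$. Part (iii) is related to pseudo-deterministic streaming [19].

Our proof uses three familiar ideas. Lemma 8 is an augmented indexing argument [20]. Finding approximate periods by a pigeonhole argument on translates appears in [21]. The set $B$ below is a variant of a maximal dissociated set [22].

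Theorem 3(ii) uses sketch switching [12]. Theorem 5 is close to known links between non-interactive learning, margin complexity and factorization norms [14, 15].

### A.2 Notation

A *count vector* is an element of $\mathbb Z_{\ge0}^{\mathcal Z}$, and we identify datasets with count vectors. We write $|v|$ for the $\ell_1$ norm, $e_z$ for a unit vector and $\mathbf 1_I$ for the indicator of $I\subseteq\mathcal Z$. Inequalities between vectors are coordinatewise. The proof of Theorem 2 uses these parameters.

| Notation | Value | Role |
|---|---|---|
| $J$ | $K^2$ | number of encoded bits |
| $\Delta$ | $2K^3$ | padding that keeps counts nonnegative |
| $M$ | $4K^4$ | range of the noise |
| $N$ | $K^9$ | scale of the count vectors |
| $R$ | $K^{36}$ | copies of a record per unit count |
| $\eta_2,\ \eta_1,\ \rho$ | $K^{-10},\ K^{-13},\ K^{-18}$ | error levels |

The noise $\xi_I$ has independent uniform coordinates in $\{0,\dots,M-1\}$ on $I$, and is zero elsewhere. An integer vector is *short* if it has at most $K$ nonzero entries, each of magnitude less than $K$. A sum $s$ of at most $J$ short vectors satisfies $\|s\|_\infty\le K^3$ and $|s|\le K^4$.

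### A.3 Theoretical Proofs

#### A.3.1 Proof of Theorem 1

Let $C=\mathrm{conv}\,\phi(\mathcal Z)$, translated so that $0\in C$. By minimality of $k$, the set $C-C$ spans $\mathbb R^k$. Choose a basis in $C-C$ with the largest absolute determinant, and use it as the coordinate system. Cramer's rule gives $C\subseteq C-C\subseteq[-1,1]^k$.

Write the $i$th basis vector as $a_i-b_i$ with $a_i,b_i\in C$, and let $c=\frac1{2k}\sum_i(a_i+b_i)$. For $\|u\|_\infty\le\frac1{2k}$,

$$
c+u=\frac1k\sum_{i=1}^k\Big[\big(\tfrac12+ku_i\big)a_i+\big(\tfrac12-ku_i\big)b_i\Big]\in C .
$$

This proves (2).

The state $(n_t,s_t)$ depends only on $D_t$, so we may define $\mathsf A(D_t)=g(m_t)$. Each model is drawn with fresh randomness, so the scheme is exact. The state consists of $k+1$ integers of magnitude at most $n\Gamma$, which gives the memory bound.

For accuracy, let $P$ be the empirical distribution of $D_t$, and put $\hat m=s_t/(\Gamma n_t)$. Rounding gives $\|\hat m-\mathbb E_P\phi\|_\infty\le\theta/(2k)$. By (2), some distribution $P'$ has

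$$
\mathbb E_{P'}\phi=c+(\hat m-\mathbb E_P\phi)/\theta .
$$

The mixture $\widetilde P=(P+\theta P')/(1+\theta)$ satisfies $\mathbb E_{\widetilde P}\phi=m_t$ and $\|P-\widetilde P\|_1\le2\theta$. Definition 2 and (1) now give $\mathcal E(P,g(m_t))\le\alpha+2\theta$. ∎

#### A.3.2 Proof of Theorem 2

The case $k=0$ is trivial, so let $k\ge1$. Fix two distinct records $z^0,z^1$. For a count vector $v$ with $|v|\le K^{12}$ and an event $G\subseteq\mathcal W$, define

$$
D(v,i)=Rv+i(e_{z^0}+e_{z^1}),\qquad
\bar{\mathsf A}(v)=\frac1R\sum_{i=1}^R\mathsf A(D(v,i)),\qquad
p_G(v)=\bar{\mathsf A}(v)(G).
$$

For $1\le i\le R+1$, the dataset $D(v,i)$ is nonempty and has at most $K^{50}$ records. We use the accuracy of the learner only through

$$
\frac1R\sum_{i=1}^R\mathcal E\big(D(v,i),\mathsf A(D(v,i))\big)\le\alpha
\qquad\text{whenever }|v|\le K^{12}. \tag{3}
$$

**Step 1: estimating probabilities from the state.** Let $\omega$ denote all the randomness of the scheme, in all rounds.

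**Lemma 7.** *There are functions $\sigma(a,\omega)\in\{0,1\}^S$ and $\hat p(\sigma,f,G,\omega)$ such that, for all events $G$ and all count vectors $f\le a$ with $|a|\le K^{12}$,*

$$
\mathbb E_\omega\big|\hat p(\sigma(a,\omega),f,G,\omega)-p_G(a-f)\big|\le\rho . \tag{4}
$$

*Proof.* Let $\sigma(a,\omega)$ be the initial state on $D(a,R+1)$. The requester first deletes the records $Rf$ in a fixed order, followed by $z^0$ and $z^1$. The dataset is now $D(a-f,R)$.

For $i=R,\dots,1$, the requester sets $\beta_i=1$ if the current model lies in $G$, and $\beta_i=0$ otherwise. If $i>1$, it then deletes $z^{\beta_i}$ followed by $z^{1-\beta_i}$. Let $\hat p$ be the average of the $\beta_i$. This interaction can be simulated from $(\sigma,f,G,\omega)$ alone.

When $\beta_i$ is observed, the dataset is $D(a-f,i)$, whatever the earlier bits were. The requests made so far determine $\beta_R,\dots,\beta_{i+1}$ and are determined by them. Put $\pi_i=\mathbb E[\beta_i\mid\beta_R,\dots,\beta_{i+1}]$. Definition 1 gives

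$$
\mathbb E\big|\pi_i-\mathsf A(D(a-f,i))(G)\big|\le\delta .
$$

The variables $\beta_i-\pi_i$ are martingale differences with variance at most $1/4$. Hence the left side of (4) is at most $\delta+1/(2\sqrt R)\le\rho$. ∎

From now on we use only (3) and (4). Suppose for a contradiction that

$$
S+1<k\log K. \tag{5}
$$

In particular, $2S<2K\log K<J$.

For a random count vector $V$ and an integer vector $r$ with $V+r\ge0$, write

$$
\partial_G(V;r)=\mathbb E\,|p_G(V+r)-p_G(V)| .
$$

The triangle inequality gives

$$
\partial_G(V;s+r)\le\partial_G(V;s)+\partial_G(V+s;r). \tag{6}
$$

**Step 2: few changes can be detected independently.** A subset sum below may be empty.

**Lemma 8.** *Let $\eta\ge\eta_1$. There do not exist short vectors $r_1,\dots,r_J$, events $G_j$ and random count vectors $V_j$ satisfying the following for every $j$.*

*(a) $V_j\le\bar v_j$ for a fixed count vector with $|\bar v_j|\le4N$, and $V_j+s\ge0$ for every subset sum $s$ of $r_j,\dots,r_J$.*

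*(b) $\partial_{G_j}(V_j;r_j)>\eta$.*

*(c) $\partial_{G_j}(V_j+br_j;s)\le\eta/10$ for $b\in\{0,1\}$ and every subset sum $s$ of $r_{j+1},\dots,r_J$.*

*Proof.* Suppose they exist. Let $r_j^-$ be the negative part of $r_j$, and put $a_0=\sum_j(\bar v_j+r_j^-)$. Draw independent uniform bits $b_1,\dots,b_J$, and let $a=a_0+\sum_jb_jr_j$. Then $a\ge0$ and $|a|\le J(4N+2K^2)\le K^{12}$. Put $\sigma=\sigma(a,\omega)$.

We decode $b_j$ from $\sigma$, $\omega$ and $b_1,\dots,b_{j-1}$. For each $v$ in the support of $V_j$, the decoder can form

$$
f_v=a_0+\sum_{i<j}b_ir_i-v\ge0 .
$$

By (a), $a-f_v=v+b_jr_j+\sum_{i>j}b_ir_i\ge0$, so (4) applies to $f_v$. The decoder compares the function $v\mapsto\hat p(\sigma,f_v,G_j,\omega)$ with the two known functions

$$
v\mapsto p_{G_j}(v)\qquad\text{and}\qquad v\mapsto p_{G_j}(v+r_j).
$$

It outputs $0$ or $1$ according to which is closer in the $L^1$ norm under the law of $V_j$.

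By (b), the two candidates are more than $\eta$ apart. By (c), the correct one is within $\eta/10$ of $v\mapsto p_{G_j}(a-f_v)$. So the decoder is right unless its estimate of this last function has $L^1$ error at least $0.4\eta$. By (4) and Markov's inequality, this has probability at most $2.5\rho/\eta\le1/10$.

The binary entropy of $1/10$ is below $1/2$. Fano's inequality and the chain rule give

$$
J=H(b_1,\dots,b_J\mid\omega)\le S+\sum_{j=1}^JH(b_j\mid b_1,\dots,b_{j-1},\sigma,\omega)\le S+J/2 .
$$

This contradicts $2S<J$. ∎

**Step 3: every $k$ records support a period.** Let $I\subseteq\mathcal Z$ have size $k$. A nonzero short vector $r$ supported in $I$ is a *period with window $I$* if, for both signs,

$$
\partial_G(v+\xi_I;\pm r)\le\eta_1
\quad\text{for all }G\text{ and all count vectors }v\ge\Delta\mathbf 1_I\text{ with }|v|\le3N. \tag{7}
$$

Here $v$ may contain arbitrary records outside $I$.

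**Lemma 9.** *Every set $I$ of $k$ records is the window of some period.*

*Proof.* Suppose that $I$ is not. We construct triples $(r_j,v_j,G_j)$ for $j=1,\dots,J$. Each $r_j$ is short and supported in $I$, and each $v_j$ is as in (7). With $V_j=v_j+\xi_I$, they will satisfy $\partial_{G_j}(V_j;r_j)>\eta_1$ and

$$
\partial_{G_i}(V_i+s;r_j)\le4eJ\rho
\quad\text{for all }i<j\text{ and all integer }s\text{ supported in }I\text{ with }\|s\|_\infty\le K^3. \tag{8}
$$

Assume the triples with index less than $j$ have been chosen. Let $\zeta$ be uniform on the wider box $\{-\Delta,\dots,M-1+\Delta\}^I$, and put

$$
a_0=\sum_{i<j}\big(v_i+(M+\Delta)\mathbf 1_I\big).
$$

For $u\in\{0,\dots,K-1\}^I$, define

$$
\mathrm{err}(u,\omega)=\sum_{i<j}\mathbb E_\zeta\Big|\hat p\big(\sigma(a_0+u,\omega),\,a_0-v_i-\zeta,\,G_i,\,\omega\big)-p_{G_i}(v_i+\zeta+u)\Big| .
$$

We have $0\le a_0-v_i-\zeta\le a_0+u$ and $|a_0+u|\le K^{12}$. So (4) gives $\mathbb E_\omega\,\mathrm{err}(u,\omega)\le J\rho$ for every $u$.

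Fix an $\omega$ for which the average of $\mathrm{err}(u,\omega)$ over $u$ is at most $J\rho$. At least $K^k/2$ vectors $u$ then have $\mathrm{err}(u,\omega)\le2J\rho$. By (5), $K^k/2>2^S$, so two of them, $u\ne u'$, give the same state. The query $a_0-v_i-\zeta$ does not depend on $u$, so they also give the same estimates. Hence

$$
\mathbb E_\zeta\big|p_{G_i}(v_i+\zeta+u)-p_{G_i}(v_i+\zeta+u')\big|\le4J\rho\qquad(i<j).
$$

For $s$ as in (8), the vector $\xi_I+s-u'$ lies in the wider box. Its probability mass function is at most $(1+2\Delta/M)^k=(1+1/K)^k\le e$ times that of $\zeta$. Substituting it for $\zeta$ proves (8) for the vector $u-u'$. By symmetry, (8) also holds for $u'-u$.

By assumption, $u-u'$ is not a period. So one of its two signs violates (7) for some $v_j$ and $G_j$. Let $r_j$ be that signed vector. This completes the construction.

We now check the conditions of Lemma 8 with $\eta=\eta_1$. Condition (a) holds with $\bar v_j=v_j+M\mathbf 1_I$, because $v_j\ge\Delta\mathbf 1_I$ and $\Delta\ge K^3$. Condition (b) holds by construction. For (c), add the later vectors one at a time and use (6) and (8). The total is at most

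$$
4eJ^2\rho\le11K^{-14}\le\eta_1/10 .
$$

This contradicts Lemma 8. ∎

Choose a set $B\subseteq\mathcal Z$ that is maximal among those containing the support of no period. Lemma 9 gives $|B|\le k-1$.

For each $z\notin B$, maximality gives a period $r_z$ supported in $B\cup\{z\}$, with some window $I_z$. Its entry at $z$ is nonzero, and we choose its sign so that $r_z(z)\ge1$. All negative entries of $r_z$ therefore lie in $B$.

**Step 4: one noise distribution serves all records.** So far, each period comes with its own window. We next remove this dependence.

**Lemma 10.** *There is a set $U\supseteq B$ with $|U|\le2K^3$ such that*

$$
\partial_G(v+\xi_U;r_z)\le\eta_2
\quad\text{for all }z\notin B,\text{ all }G,\text{ and all count vectors }v\ge2\Delta\mathbf 1_U\text{ with }|v|\le2N. \tag{9}
$$

*Proof.* Suppose not, and set $U_0=B$. For $j=1,\dots,J$, choose $z_j,v_j,G_j$ that violate (9) for $U_{j-1}$, and set

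$$
V_j=v_j+\xi_{U_{j-1}},\qquad U_j=U_{j-1}\cup I_{z_j}.
$$

These choices are possible because $|U_j|\le K+JK\le2K^3$.

Let $s$ be a subset sum of $r_{z_1},\dots,r_{z_j}$. Its negative entries lie in $B$, and $\|s\|_\infty\le K^3$. Therefore $v_j+s\ge\Delta\mathbf 1_{U_{j-1}}$.

For $i<j$ we have $I_{z_i}\subseteq U_{j-1}$. Condition on the noise outside $I_{z_i}$. Then $V_j+s$ has the form $v'+\xi_{I_{z_i}}$, where

$$
v'\ge\Delta\mathbf 1_{I_{z_i}},\qquad |v'|\le2N+K^4+2K^3M\le3N .
$$

So (7) gives $\partial_{G_j}(V_j+s;r_{z_i})\le\eta_1$.

By (6), for $b\in\{0,1\}$ and every subset sum $s'$ of $r_{z_1},\dots,r_{z_{j-1}}$, it follows that

$$
\partial_{G_j}(V_j+br_{z_j};s')\le J\eta_1\le\eta_2/10 .
$$

Now reverse the order of the indices. All three conditions of Lemma 8 hold with $\eta=\eta_2$ and $\bar v_j=v_j+M\mathbf 1_{U_{j-1}}$, a contradiction. ∎

**Step 5: the features.** Define $\phi:\mathcal Z\to\mathbb R^B$ by

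$$
\phi(z)=e_z\quad(z\in B),\qquad
\phi(z)=e_z-\frac{r_z}{r_z(z)}\quad(z\notin B).
$$

**Lemma 11.** *For every $m\in\mathrm{conv}\,\phi(\mathcal Z)$ there is a distribution $q$ on $\mathcal W$ such that $\mathcal E(Q,q)\le\alpha+3/K$ for all distributions $Q$ with $\mathbb E_Q\phi=m$.*

*Proof.* The distributions with moment vector $m$ form a polytope, defined by nonnegativity and $|B|+1$ linear equations. Each vertex is therefore supported on at most $|B|+1\le K$ records. Fix one vertex $P$ and put

$$
v_0=\lceil NP\rceil+3\Delta\mathbf 1_U,\qquad q=\mathbb E\,\bar{\mathsf A}(v_0+\xi_U).
$$

Since $\mathcal E(\cdot,q)$ is convex, it suffices to consider a vertex $Q$.

Because $P$ and $Q$ have the same moments,

$$
N(Q-P)=N\sum_z\big(Q(z)-P(z)\big)\big(e_z-\phi(z)\big)=\sum_{z\notin B}\lambda_zr_z,
\qquad\lambda_z=\frac{N\,(Q(z)-P(z))}{r_z(z)} .
$$

At most $2K$ of the $\lambda_z$ are nonzero, and $\sum_z|\lambda_z|\le2N$.

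Let $\tau$ increase from $0$ to $1$, and let $t_z$ be $\tau\lambda_z$ rounded toward zero. When several $t_z$ change at once, change them one at a time. The vectors $v=v_0+\sum_zt_zr_z$ then trace a path of at most $2N$ steps, each of the form $\pm r_z$. At every point of the path there is a $\tau$ such that each $t_z$ lies between $0$ and $\tau\lambda_z$, within distance $1$ of $\tau\lambda_z$. Hence

$$
\big|v-v_0-\tau N(Q-P)\big|\le2K\cdot K^2=\Delta . \tag{10}
$$

We check that every point $v$ of the path is allowed in (9).

- On $U$, (10) and $P+\tau(Q-P)\ge0$ give $v(z)\ge2\Delta$.
- Outside $U$, coordinate $z$ is changed only by $r_z$. It stays between $\lceil NP(z)\rceil$ and $\lceil NP(z)\rceil+\tau N(Q(z)-P(z))$, both of which are nonnegative.
- The size satisfies $|v|\le N+K+3\Delta|U|+\Delta\le2N$.

Let $v_1$ be the endpoint of the path, and put $q'=\mathbb E\,\bar{\mathsf A}(v_1+\xi_U)$. For each event $G$, sum (9) along the path. This gives

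$$
\mathrm{TV}(q,q')\le2N\eta_2=2/K .
$$

It remains to bound $\mathcal E(Q,q')$. By (10) with $\tau=1$, for every value of $\xi_U$ and every $i\le R$,

$$
\Big|\tfrac1RD(v_1+\xi_U,i)-NQ\Big|\le K+3\Delta|U|+\Delta+M|U|+2\le9K^7 .
$$

So the empirical distribution of each such dataset is within $18K^7/N\le1/K$ of $Q$ in $\ell_1$. By (1) and (3), $\mathcal E(Q,q')\le\alpha+1/K$. Applying (1) once more gives $\mathcal E(Q,q)\le\alpha+3/K$. ∎

Lemma 11 shows that $\mathrm{mdim}_{\alpha+3/K}\le|B|\le k-1$, which contradicts the definition of $k$. So (5) is false, and we have proved:

$$
\text{if (3) and (4) hold, then }S\ge k\log K-1. \tag{11}
$$

**Part (i).** An $\alpha$-accurate learner satisfies (3), and Lemma 7 gives (4). That lemma uses only the length of the initial state. Its simulation has access to all the randomness and all the requests, which proves the last sentence of the theorem.

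**Part (ii).** Lemma 7 still gives (4), so by (11), inequality (3) fails for some $v$. Start from $D(v,R+1)$ and delete $z^0$ and $z^1$ alternately for $T=2R$ rounds. The even rounds visit $D(v,R),\dots,D(v,1)$. By (1) and Definition 1, they contribute at least $(\alpha-\delta)R$ to the regret. The odd rounds contribute nonnegative amounts, since $\mathcal W=\mathcal H$.

**Part (iii).** For a deterministic learner, an $(\epsilon,1/3)$ guarantee means that the retrained model is returned with probability at least $2/3$. Let $\sigma(a,\omega)$ consist of $\lceil324\ln K\rceil\le226\log K$ independent summaries of $D(a,R+1)$.

For each $i\le R$, submit to every copy the batch that leaves $D(a-f,i)$, and take the most frequent answer. By Hoeffding's inequality, this answer is wrong with probability at most $K^{-18}$. Let $\hat p$ be the fraction of indices $i$ whose answer lies in $G$. Then (4) holds with at most $226S\log K$ bits. Now (11) gives $226S\log K\ge(k-1)\log K$. ∎

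#### A.3.3 Proof of Theorem 3

We use the following consequence of $\ell_1$ sampling [10, 11]. For every $\tau\in(0,1)$, there is a random linear sketch of count vectors whose seed and value occupy $\mathrm{poly}(1/\tau,\log n,\log|\mathcal Z|)$ bits. For each fixed dataset $D$, it can be decoded to a record whose law is within total variation $\tau$ of the empirical distribution of $D$.

Call $\lceil\tau^{-2}\ln(2|\mathcal H|)\rceil$ independent sketches a *bundle*, and let $\widehat{\mathcal L}(h)$ be the average loss of $h$ on the decoded records. Hoeffding's maximal inequality gives

$$
\mathbb E\max_{h\in\mathcal H}\big|\widehat{\mathcal L}(h)-\mathcal L(D,h)\big|\le2\tau . \tag{12}
$$

**Part (i).** Take $\tau=\alpha/4$. The learner draws one bundle and minimizes $\widehat{\mathcal L}$ over $\mathcal H$, with a fixed tie-breaking rule. By (12), it is $\alpha$-accurate. Subtracting the sketches of a fixed $F$ gives the bundle of $D\setminus F$ under the same seeds. The output therefore has law $\mathsf A(D\setminus F)$.

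**Part (ii).** Let $\mathsf A(D)(h)\propto e^{-\beta\mathcal L(D,h)}$ on $\mathcal H$, with $\beta=\ln(2|\mathcal H|)/\alpha$. This distribution minimizes the expected risk minus $1/\beta$ times the entropy. Its excess risk is therefore at most $\ln|\mathcal H|/\beta\le\alpha$.

Take $\tau=\delta/(6\beta)$. Split the stream into phases, starting a new phase once a $\tau$ fraction of the records present at the start of the current one has been deleted. There are at most $1+\tau^{-1}\ln n$ phases. Maintain an independent bundle for each. At the start of a phase, decode its bundle. Throughout the phase, release fresh samples with probabilities proportional to $e^{-\beta\widehat{\mathcal L}(h)}$.

A bundle affects no output before it is decoded. Its seeds are thus independent of the dataset at the start of its phase, and (12) applies. Risks change by at most $\tau$ within a phase, so in every round

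$$
\mathbb E\max_h\big|\widehat{\mathcal L}(h)-\mathcal L(D_t,h)\big|\le3\tau .
$$

Changing all risks by at most $x$ changes each probability by a factor of at most $e^{2\beta x}$, and hence changes the distribution by at most $2\beta x$ in total variation. Conditioned on the requests and the decoded records, the law of $w_t$ is therefore at expected distance at most $6\beta\tau=\delta$ from $\mathsf A(D_t)$. By convexity of total variation, the same holds when we condition on the requests alone. ∎

#### A.3.4 Proof of Corollary 4

For (i), apply Theorem 2(i) with $K=\lfloor n^{1/50}\rfloor$. The hypothesis gives $K\ge200$, $3/K\le\theta$ and $K\ge\mathrm{mdim}_{\alpha+\theta}$, so $k\ge\mathrm{mdim}_{\alpha+\theta}$. The upper bound is Theorem 1 with accuracy $\alpha-\theta$ and precision $\theta/2$.

For the lower bound in (ii), let $K=\lfloor\min\{\mathrm{mdim}_{2\alpha},n,1/\delta\}^{1/50}\rfloor$. If $K<200+3/\alpha$, the claimed bound is negative. Otherwise Theorem 2(i) applies with $k=K$, and gives $S\ge K\log K-1\ge K+1$. For the upper bound, take the best of Theorem 1, Theorem 3(ii) and storing the dataset. ∎

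#### A.3.5 Proof of Theorem 5

Suppose that $|h(x)-\langle u_h,\chi(x)\rangle|\le\alpha$ for all $h$ and $x$, where $\chi:\mathcal X\to\mathbb R^r$. The risk of $h$ is $(1-\mathbb E[yh(x)])/2$. So the average of $y\chi(x)$ determines every risk to within $\alpha/2$, and minimizing these estimates gives excess risk at most $\alpha$. This proves the upper bound.

Conversely, let $(\phi,g)$ attain $\mathrm{mdim}_\alpha$. Let $V\subseteq\mathbb R^{\mathcal X}$ be spanned by the coordinates of $x\mapsto\phi(x,1)-\phi(x,-1)$. Take $\mu\perp V$ with $\|\mu\|_1=1$, and let $P_\mu$ put mass $|\mu(x)|$ on $(x,\mathrm{sign}\,\mu(x))$.

The distributions $P_\mu$ and $P_{-\mu}$ have the same moments, so $g$ returns the same distribution for both. Every model has risks summing to $1$ under these two distributions. Adding the two accuracy guarantees therefore gives

$$
\langle\mu,h-h'\rangle\le4\alpha\qquad\text{for all }h,h'\in\mathcal H .
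$$

By duality, the supremum-norm distance from a vector $f$ to $V$ is $\max\{\langle\mu,f\rangle:\mu\perp V,\ \|\mu\|_1\le1\}$. Thus each $h-h'$ is within $4\alpha$ of $V$. Adding one fixed $h'$ to $V$ gives $\mathrm{rank}_{4\alpha}(\mathcal H)\le\mathrm{mdim}_\alpha+1$. If $\mathcal H$ is closed under negation, taking $h'=-h$ shows that $h$ is within $2\alpha$ of $V$. ∎

#### A.3.6 Proof of Corollary 6

Each class has $\log|\mathcal H|=d^{O(1)}$, so the batch bounds follow from Theorem 3(i).

For the streaming bounds, take $K=2^d$ and $\gamma=2(\alpha+3/K)\le0.23$. Shrinking the benchmark class cannot increase the moment dimension. By Theorems 2(i) and 5, every subclass $\mathcal H'\subseteq\mathcal H$ that is closed under negation therefore gives

$$
S\ge d\cdot\min\{\mathrm{rank}_\gamma(\mathcal H'),\,2^d\}-1 .
$$

Halfspaces are closed under negation and include the disjunctions. Klivans and Sherstov [13] proved that disjunctions on $d$ variables have $\mathrm{rank}_{1/3}\ge2^{\Omega(\sqrt d)}$. This gives the first row.

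The $2^d$ parities form an orthonormal basis under the uniform measure. Suppose each is within $\gamma$ of a subspace with orthogonal projection $\Pi$. The dimension of that subspace is then $\sum_h\|\Pi h\|_2^2\ge(1-\gamma^2)2^d$. Hence $S\ge0.9\,d\,2^d-1$.

A signed parity has the form $\pm(-1)^s$, where $s\in\{0,\dots,d\}$ is a sum of input coordinates. For these values of $s$,

$$
(-1)^s=1-2\max(s,0)+4\sum_{j=1}^{d-1}(-1)^{j+1}\max(s-j,0).
$$

So the network class contains all signed parities, and the same lower bound applies to it. Finally, storing the $2^{d+1}$ record counts takes $O(d\,2^d)$ bits and permits exact retraining, which gives the matching upper bounds. ∎
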